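\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathrm E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\xs}{x_\star}
\newcommand{\bY}{\mathbf Y}
\newcommand{\by}{\mathbf y}
\newcommand{\mem}[1]{\langle #1\rangle_t}

\begin{document}
\title{The sampling error of consensus-based optimization:\\ the optimal rate, uniformly in time and temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare mean-field consensus-based optimization for an expected cost with the same dynamics for an average of $M$ samples. For a non-convex cost with a non-degenerate global minimizer, near which the integrand is $C^2$, the two consensus points and the two laws differ by $O(M^{-1/2})$, with Gaussian tails. The bound holds simultaneously for all times and all inverse temperatures $\alpha\ge\alpha_0$, in the whole range $2\lambda>d\sigma^2$. For integrands that are only locally Lipschitz, the same rate holds for all times if $\alpha\lesssim M$, and on bounded time intervals for every $\alpha\ge\alpha_0$. A central limit theorem, also uniform in time, shows that the rate is optimal.
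\end{abstract}

\section{Introduction}

Many decisions under uncertainty lead to the problem
\begin{equation}\label{problem}
\min_{x\in\Rd}\ \{f(x):=\EE[F(x,\bY)]\},
\end{equation}
where $d\ge1$, $\bY$ is a random vector and $F$ need not be convex or differentiable. The sample average approximation (SAA) \cite{SDR} replaces $f$ by
\[
\hat f_M(x)=\frac1M\sum_{j=1}^MF(x,\bY^{(j)}).
\]
Throughout, the $\bY^{(j)}$ are independent copies of $\bY$.

Consensus-based optimization (CBO) \cite{PTTM} is a derivative-free method in which agents drift towards, and diffuse around, an average of their positions weighted by $e^{-\alpha f}$. Its mean-field limit was analysed in \cite{CCTT,FKR,GHV}. Bonandin and Herty \cite{BH} combined CBO with the SAA. Let $\mu_t,m_t$ be the mean-field law and consensus point for $f$, and $\hat\mu_t,\hat m_t$ those for $\hat f_M$. Their main results \cite[Proposition 2.2, Theorem 2.4]{BH} state that, almost surely, $W_2(\mu_t,\hat\mu_t)$ and $|m_t-\hat m_t|$ become small when $\alpha$, $t$ and $M$ are sufficiently large. The argument compares each law with the Dirac mass at its own minimizer. It gives no rate, and it does not give convergence at fixed $\alpha$ or at intermediate times. An error of order $M^{-1/2}$ that does not grow with time is observed numerically in \cite[Section 4.1]{BH}.

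The usual stability estimates for the weighted mean \cite{CCTT,GHV} do not explain this observation, since their constants deteriorate with $\alpha$ and, after Gr\"onwall's lemma, with $t$. Gerber, Hoffmann, Kim and Vaes \cite{GHKV} obtained time-uniform estimates for the particle approximation and for perturbations of the initial data. They assume a bounded objective and a noise strength that is exponentially small in $\alpha$, and their constants depend on $\alpha$. Time-uniform results for modified dynamics are given in \cite{HK,BEZ,HHK}, and long-time accuracy $O(\alpha^{-1/2})$ for a clipped variant in \cite{BDP}. Bellavia and Malaspina \cite{BM} study consensus and the optimality gap for noisy objectives, in a discrete scheme with common noise. We know of no earlier rate for the SAA error of mean-field CBO that is uniform in time or in $\alpha$.

We prove the optimal rate, uniformly in both. If $F$ is $C^2$ near the minimizer $\xs$, Theorem~\ref{th:main} gives
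\[
\PP\Big(\sup_{\alpha\ge\alpha_0}\ \sup_{t\ge0}\ \big(|m_t-\hat m_t|+W_2(\mu_t,\hat\mu_t)\big)>\frac u{\sqrt M}\Big)\le Ce^{-cu^2},\qquad 0<u\le\sqrt{cM}.
\]
The same theorem treats locally Lipschitz $F$, and Theorem~\ref{th:clt} identifies the limit law of the error. Unlike \cite{BH}, we do not confine the randomness of $F$ to a compact set, and we assume nothing about the minimizers of $\hat f_M$. In return we require independent samples, growth at infinity, an initial density, and non-degeneracy of $\xs$. Without the last condition the rate is false (Remark~\ref{rem:sharp}).

Section~\ref{sec:setting} fixes the assumptions and rewrites the dynamics in affine form. Section~\ref{sec:stab} proves a deterministic stability estimate, which Section~\ref{sec:limit} applies to the SAA. Section~\ref{sec:end} lists what remains open.

\section{The mean-field dynamics}\label{sec:setting}

\subsection{The equations and the assumptions}

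We write $\PP,\EE$ for the randomness of the sample (using outer probability where needed) and $\E$ for that of the dynamics. The closed ball of radius $r$ about $0$ is $\BB_r$. For an objective $g$, the mean-field CBO equation with isotropic noise is
\begin{equation}\label{cbo}
dX_t=-\lambda(X_t-m_t)\,dt+\sigma|X_t-m_t|\,d\mathbf B_t,\qquad
m_t=\frac{\E[X_te^{-\alpha g(X_t)}]}{\E[e^{-\alpha g(X_t)}]},\qquad X_0\sim\mu_0,
\end{equation}
where $\mathbf B$ is a Brownian motion in $\Rd$. We take $F(x,\cdot)$ measurable and $F(x,\bY)$ integrable, and make three standing assumptions.

\begin{assumption}\label{a:F}
There are $J>0$, $\ell\ge1$ and a measurable function $c_F$ with values in $(0,1]$ such that, for all $x,x',\by$,
\[
|F(x,\by)-F(x',\by)|\le J(1+|x|+|x'|)^{\ell-1}|x-x'|,\qquad F(x,\by)-F(0,\by)\ge c_F(\by)|x|^\ell-J .
\]
\end{assumption}

\begin{assumption}\label{a:f}
The function $f$ has a unique global minimizer $\xs$. For a symmetric positive definite matrix $H$, the Lipschitz constant of $x\mapsto f(\xs+x)-\frac12x\cdot Hx$ on $\BB_r$ is $o(r)$ as $r\to0$.
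\end{assumption}

\begin{assumption}\label{a:mu}
We have $2\lambda>d\sigma^2>0$. The law $\mu_0$ has a bounded, compactly supported density $p$, which is continuous and positive near $\xs$.
\end{assumption}

The quadratic growth case of \cite[Assumption 2.2]{BH} corresponds to $\ell=2$. Assumption~\ref{a:f} holds if $f$ is $C^2$ near its unique minimizer, with positive definite Hessian $H$ there. By \cite[Theorem 2.3]{GHV}, equation \eqref{cbo} has a unique strong solution with continuous $t\mapsto m_t$ if $\mu_0$ has a second moment, the local Lipschitz constant of $g$ grows polynomially, and $g$ is comparable to $|x|^\ell$ at infinity. This covers $g=f$ and $g=\hat f_M$, and defines $(\mu_t,m_t)$ and $(\hat\mu_t,\hat m_t)$.

\subsection{The affine representation}

We use a form of the classical skew-product decomposition of Brownian motion. Let $B$ be a scalar Brownian motion. Let $A$ be an independent skew-symmetric matrix process whose entries above the diagonal are independent Brownian motions, and put $W=BI+A$. For every vector $z$, the increment $dW\,z$ has covariance $|z|^2I\,dt$. By uniqueness in law, for a given continuous path $m$ the first equation of \eqref{cbo} may therefore be replaced by
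\begin{equation}\label{affine}
dX^m_t=(-\lambda\,dt+\sigma\,dW_t)(X^m_t-m_t).
\end{equation}
Both have the generator $L_m=-\lambda(z-m)\cdot\nabla+\frac{\sigma^2}2|z-m|^2\Delta$, but $X^m$ is affine in $m$. The fundamental solution of \eqref{affine} is
\[
G_t=\Phi_tO_t,\qquad \Phi_t=e^{-\gamma t+\sigma B_t},\qquad \gamma=\lambda-\tfrac{d-2}2\sigma^2>\sigma^2 .
\]
Here $dO=\sigma\,dA\,O-\frac{d-1}2\sigma^2O\,dt$ and $O_0=I$, so $O$ is a Brownian motion on $SO(d)$, independent of $B$. With $\nu=(2\lambda-d\sigma^2)/8$ we have $\E\Phi_t^2=e^{-8\nu t}$. For equal initial values, It\^o's formula and Young's inequality give
\begin{equation}\label{W2}
\E|X^m_t-X^{m'}_t|^2\le C\sup_{s\le t}|m_s-m'_s|^2 .
\end{equation}

\section{The stability with respect to the weight}\label{sec:stab}

Translate so that $\xs=0$ and multiply positions by $R=\sqrt\alpha$. Equation \eqref{affine} is unchanged, the initial value becomes $RU$ with $U\sim\mu_0$ independent of $W$, and the normalized weight approaches
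\[
w_0(z)=e^{-z\cdot Hz/2}.
\]
In this section $m$ denotes a general continuous path and $X^m_0=RU$. We call $m$ a \emph{consensus path} for a positive measurable weight $w$ if $m_t=\E[X_t^mw(X_t^m)]/\E w(X_t^m)$ for all $t$. Set
\[
\|\phi\|=\operatorname*{ess\,sup}_z\,(1+|z|)^{d+2}|\phi(z)|,\qquad h(z)=(1+|z|^2)^{-(d+1)/2},\qquad |z|_H=(z\cdot Hz)^{1/2}.
\]
The parameter $R$ is always large. Constants do not depend on $R$ or $t$, and $o(\cdot)$ refers to $R\to\infty$, uniformly over the times considered. The estimates depend on $p$ only through its supremum, the radius of its support, a positive lower bound on a ball $\BB_{r_0}$, and its modulus of continuity at $0$.

\subsection{The linear process}

Let $S_t=RG_tU$ be the solution for $m=0$. Its scale $\rho_t=R\Phi_t$ reaches $1$ around the time $t_*=\gamma^{-1}\log R$. Define
\[
n_j(\rho)=\min(\rho^j,\rho^{-d}),\qquad N_t=\E n_0(\rho_t),
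\]
\[
a_t=(1-t/t_*)_+,\qquad \iota_t=t_*^{-1/2}e^{-|t-t_*|/\sqrt{t_*}},\qquad b_t=a_t+\iota_t .
\]
The damping in our estimates will be of order $a_t$ and the errors of order $b_t$. Uniformity comes from $\int_0^\infty\iota_t\,dt\le2$. For $t\le t_*$ we have $b_t\ge e^{-1}t_*^{-1/2}$. Hence $\dot b\ge-Cb/\sqrt{t_*}$ almost everywhere on $[0,\infty)$, and $e^{\nu t}b_t$ is increasing. Also $b\le2$.

Assumption~\ref{a:mu} has two direct consequences:
\begin{gather}
\E[(1\wedge|S_t|)^jh(S_t)\mid W]\le Cn_j(\rho_t),\qquad j=0,1,\label{up}\\
\operatorname{Law}(S_t\mid W)\ge c\,n_0(\rho_t)\operatorname{Unif}\big(\BB_{r_0(1\wedge\rho_t)}\big).\label{low}
\end{gather}

\begin{lemma}\label{l:scales}
For all $t\ge0$, $\ \E n_2(\rho_t)\ge ca_tN_t$ and $\E n_1(\rho_t)\le Cb_tN_t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:scales}]
The case $t=0$ is clear. For $t>0$, $\log\rho_t$ is Gaussian with mean $D=\gamma(t_*-t)$ and variance $\sigma^2t$. Its density is proportional to
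\begin{equation}\label{kappa}
\pi(l)=\exp\Big(\kappa_tl-\frac{l^2}{2\sigma^2t}\Big),\qquad \kappa_t=\frac{\gamma(t_*-t)}{\sigma^2t}.
\end{equation}
Let $t\le t_*$, $I_+=\int_0^\infty e^{-d\,l}\pi(l)\,dl$ and $I_-=\int_{-\infty}^0\pi(l)\,dl$. Then
\[
\frac{\E n_2(\rho_t)}{N_t}\ge\frac{I_+}{I_++I_-},\qquad \frac{\E n_1(\rho_t)}{N_t}\le\frac{I_++1}{I_++I_-}.
\]
Either $t\ge1$ or $D\ge1$, so $\pi\ge c$ on $[0,1]$ and $I_+\ge c$. Since $I_-\le1/\kappa_t$ and $\kappa_t\ge a_t$, the first claim follows.

The second claim is trivial if $a_t\ge\sigma^2/(4\gamma)$, because $n_1\le n_0$. Otherwise $t\ge t_*/2$ and $\kappa_t\le2\gamma a_t/\sigma^2\le\frac12$. Then $I_+\le2$ and $I_-\ge c/(\kappa_t+t^{-1/2})\ge c/b_t$, as required.

Let $t>t_*$. Then $a_t=0$ and $N_t\ge\frac12$. Using $n_1(e^l)\le e^{-|l|}$ and splitting at $|l|=|D|/2$, we get
\[
\E n_1(\rho_t)\le Ct^{-1/2}\big(e^{-|D|/2}+e^{-D^2/(8\sigma^2t)}\big).
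\]
With $x=(t-t_*)/\sqrt{t_*}$ we have $|D|=\gamma x\sqrt{t_*}$ and $D^2/t\ge\frac{\gamma^2}2\min(x^2,x\sqrt{t_*})$. For large $t_*$ both exponentials are at most $Ce^{-x}$, which gives the bound $C\iota_t$.
\end{proof}

We next split a path into a running average and a remainder. A splitting around the ordinary mean is used in \cite{GHKV}. Here the averaging rate depends on time, and this choice produces the cancellation in Lemma~\ref{l:asym}(b). With $\kappa_t$ from \eqref{kappa}, let
\[
k_t=\min(d,\max(\kappa_t,0)),\qquad k_0=d,\qquad \beta_t=\lambda+\sigma^2k_t .
\]
To a path $m$ associate the paths $y,q$ defined by
\begin{equation}\label{split}
m=y+q,\qquad \dot y=\beta q,\qquad y_0=0.
\end{equation}
For a deterministic, locally bounded $v$ put $\mem v=\sup_{s\le t}e^{-\nu(t-s)}|v_s|$, and let $Z^v$ solve
\begin{equation}\label{Z}
dZ^v=-(\lambda Z^v+\sigma^2kv)\,dt+\sigma\,dW(Z^v-v),\qquad Z_0^v=0 .
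\end{equation}
The process $Z^v$ is linear in $v$ and independent of $U$. Subtracting the equations shows that
\[
X^m=S+y+Z^q .
\]

\begin{lemma}\label{l:mom}
We have $\E|Z_t^v|^2\le C\mem v^2$. If $|m|\le K$ on $[0,t]$, then $\E h(X^m_t)\le C_KN_t$ and
\[
\E[|Z^v_t|^2h(X_t^m)]\le C_KN_t\int_0^te^{-4\nu(t-s)}|v_s|^2ds\le C_KN_t\mem v^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:mom}]
Write $X=X^m$ and $Z=Z^v$. Both have all moments on bounded time intervals. The drift of $|Z|^2$ is at most $-6\nu|Z|^2+C|v|^2$, which gives the first bound.

For $s\le t$ let $h_s(z)=\E h(\Phi_{t-s}z)$. Since $h$ is radial and decreasing, $(\partial_s+L_0)h_s=0$ and $z\cdot\nabla h_s\le0$. Moreover $h(\Phi z)$ decreases in $\Phi$, so Chebyshev's association inequality gives
\[
\E[\Phi_{t-s}^jh(\Phi_{t-s}z)]\le\E[\Phi_{t-s}^j]\,h_s(z)\le e^{-4\nu(t-s)}h_s(z),\qquad j=1,2.
\]
Together with $(1+|z|)(|\nabla h|+|\Delta h|)\le Ch$, this yields
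\[
|\nabla h_s|+(1+|z|)|\Delta h_s|\le Ce^{-4\nu(t-s)}h_s,\qquad |z||\nabla h_s|\le Ch_s .
\]
Now $L_m-L_0=\lambda m\cdot\nabla+\frac{\sigma^2}2(|m|^2-2m\cdot z)\Delta$, so $(\partial_s+L_{m_s})h_s\le C_Ke^{-4\nu(t-s)}h_s$. By Gr\"onwall's lemma and \eqref{up},
\[
\E h_s(X_s)\le C_K\E h(S_t)\le C_KN_t,\qquad s\le t .
\]
By skew-symmetry of $A$, the martingale part of $d|Z|^2$ is $2\sigma|Z|^2dB-2\sigma Z\cdot dW\,v$. The rate of its covariation with $h_s(X)$ is thus at most
\[
2\sigma^2|Z|^2(X-m)\cdot\nabla h_s+C|Z||v||X-m||\nabla h_s|\le C_K\big(e^{-4\nu(t-s)}|Z|^2+|Z||v|\big)h_s ,
\]
where we used $X\cdot\nabla h_s(X)\le0$. Therefore $\Psi(s)=\E[|Z_s|^2h_s(X_s)]$ satisfies
\[
\Psi'\le\big(-4\nu+C_Ke^{-4\nu(t-s)}\big)\Psi+C_KN_t|v_s|^2,\qquad\Psi(0)=0,
\]
and Gr\"onwall's lemma completes the proof.
\end{proof}

Let $\mathcal F_K$ be the set of functions $P(z)w_0(z+y)$, where $|y|\le K$ and $P$ is one of $1$, $z_i$, $z_iz_j$.

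\begin{lemma}\label{l:asym}
Fix $K$. The following hold uniformly in $\phi\in\mathcal F_K$ and $v$.
\begin{enumerate}
\item[(a)] For fixed $T_1$ and $t\le T_1$, $\ \E\phi(S_t)=\tilde N_t\int\phi+o(N_t)$, where $\tilde N_t=p(0)\E\rho_t^{-d}\ge cN_t$.
\item[(b)] For $t\ge0$, $\ |\E[\nabla\phi(S_t)\cdot Z_t^v]|\le o(1)N_t\mem v$.
\item[(c)] For $t\ge0$, $\ \frac d{dt}\E\phi(S_t)=(\gamma k_t+\frac{\sigma^2}2k_t^2)\,\E\phi(S_t)+o(N_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:asym}]
\emph{Step 1: bounded times.} If $|\chi|\le Ch$, a change of variables gives
\[
\Big|\E[\chi(S_t)\mid W]-p(0)\rho_t^{-d}\!\int\!\chi\Big|\le C\rho_t^{-d}\omega(\rho_t),\qquad \omega(\rho)=\int h(z)|p(z/\rho)-p(0)|\,dz .
\]
The function $\omega$ is bounded and vanishes at infinity. Also $N_t\ge R^{-d}/2$, since $\Phi_t\le1$ with probability at least $\frac12$. So the right side is $o(N_t)$ in $L^2$, uniformly for $t\le T_1$. Taking $\chi=\phi$ proves (a). Taking $\chi=\nabla\phi$, which has integral zero, and using $\E|Z_t^v|^2\le C\mem v^2$ proves (b) for $t\le T_1$. Taking $\chi=L_0\phi$ proves (c) for $t\le T_1$, because there $k_t=d$ for large $R$, and $\int L_0\phi=(\gamma d+\frac{\sigma^2}2d^2)\int\phi$.

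It remains to show that the relative errors in (b) and (c) tend to zero as $t\to\infty$, uniformly in $R$.

\emph{Step 2: two facts for large times.} Brownian motion on the compact connected group $SO(d)$ converges to Haar measure in total variation. Let $\epsilon(t)\to0$ be the distance at time $t$, and write $\bar\chi(z)=\int_{SO(d)}\chi(Oz)\,dO$. For $d=1$ we have $\epsilon=0$ and $\bar\chi=\chi$.

Put $\xi=-B_t/(\sigma t)$, so that $\log\rho_t=\sigma^2t(\kappa_t-\xi)$. After reweighting by $n_0(\rho_t)/N_t$, the density of $\xi$ is proportional to $e^{-\sigma^2tI(\xi)}$, where $I(\xi)=\frac12\xi^2+d\,(\kappa_t-\xi)_+$. The function $I(\xi)-\frac12(\xi-k_t)^2$ is convex and minimal at $k_t$. Under the reweighted law, $|\xi-k_t|$ is therefore stochastically dominated by the modulus of a centred Gaussian of variance $1/(\sigma^2t)$. Hence, for fixed $T\ge0$ and $t\ge1$,
\begin{equation}\label{tilt}
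\E\big[n_0(\rho_t)\,e^{\sigma^2T|\xi-k_t|}\,(|\xi-k_t|+t^{-1})\big]\le C_TN_t\,t^{-1/2}.
\end{equation}

\emph{Step 3: proof of (c).} Up to $C\epsilon(t)N_t$, the quantities $\E\phi(S_t)$ and $\E L_0\phi(S_t)$ equal $\E\bar\phi(\rho_tU)$ and $\E L_0\bar\phi(\rho_tU)$. With $\mathcal D=z\cdot\nabla$ we have $L_0\bar\phi=(-\gamma\mathcal D+\frac{\sigma^2}2\mathcal D^2)\bar\phi$. Gaussian integration by parts in $B_t$, \eqref{up} and \eqref{tilt} give
\[
\E[\mathcal D\chi(\rho_tU)]=-\E[\xi\chi(\rho_tU)]=-k_t\E\chi(\rho_tU)+O(N_tt^{-1/2})
\]
for $\chi=\bar\phi$ and $\chi=\mathcal D\bar\phi$. This proves (c).

\emph{Step 4: proof of (b).} Fix $T\ge1$ and let $t\ge2T$. By Lemma~\ref{l:mom} with $m=0$ and Cauchy--Schwarz, the restriction of $v$ to $[0,t-T)$ contributes at most $Ce^{-\nu T}N_t\mem v$. So suppose that $v$ vanishes before $t-T$. Then $O_{t-T}$ is independent of $(U,B,Z_t^v,O_tO_{t-T}^{-1})$. Replacing it by a Haar rotation costs at most $C\epsilon(t-T)\E[h(S_t)|Z_t^v|]\le C\epsilon(t-T)N_t\mem v$. By \eqref{up}, the resulting expression satisfies
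\begin{equation}\label{haar}
\big|\E[\overline{\nabla\phi}(\rho_tU)\cdot Z^v_t]\big|\le C\,\E\big[n_0(\rho_t)\,\big|\E[Z_t^v\mid B_t]\big|\big].
\end{equation}
We compute the conditional expectation. For $\tau=t-s$, the Brownian bridge formula and $\E[O_tO_s^{-1}]=e^{-(d-1)\sigma^2\tau/2}I$ give
\[
\E[G_tG_s^{-1}\mid B_t]=\Gamma_sI,\qquad\Gamma_s=\exp\Big(-(\lambda+\sigma^2\xi)\tau-\frac{\sigma^2\tau^2}{2t}\Big).
\]
For $v\in C^1$, variation of constants in \eqref{Z} gives $Z_t^v=v_t-G_tv_0-\int_0^tG_tG_s^{-1}(\beta_sv_s+\dot v_s)\,ds$. Conditioning and integrating by parts, we find
\[
\E[Z^v_t\mid B_t]=\int_0^t(\partial_s\Gamma_s-\beta_s\Gamma_s)v_s\,ds=\sigma^2\int_0^t\Gamma_s\Big(\xi-k_s+\frac\tau t\Big)v_s\,ds .
\]
This identity extends to $v\in L^2(0,t)$ by density. For $\tau\le T$ we have $\Gamma_s\le e^{\sigma^2T|\xi-k_t|}$, and $|k_s-k_t|\le CT/t$ because $|\dot k_s|\le C/s$. By \eqref{tilt}, the right side of \eqref{haar} is at most $C_Tt^{-1/2}N_t\mem v$. Let $t\to\infty$ and then $T\to\infty$.
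\end{proof}

\subsection{The reference path}

Let $\Pi_t(y)$ and $\Sigma_t(y)$ be the mean and covariance of $S_t$ after reweighting by $w_0(S_t+y)$. Since $w_0(z+y)=w_0(z)w_0(y)e^{-z\cdot Hy}$, we have $\nabla_y\Pi_t=-\Sigma_tH$, and $\nabla_y\Sigma_t$ is given by third central moments. For $|y|\le K$, the bounds \eqref{up}, \eqref{low} and Lemma~\ref{l:scales} show that $\E w_0(S_t+y)$ is comparable to $N_t$ and that
\begin{equation}\label{Sigma}
\Sigma_t(y)\ge c_Ka_tI,\qquad |\Pi_t(y)|+|\Sigma_t(y)|+|\nabla_y\Sigma_t(y)|\le C_Kb_t .
\end{equation}
Define $m^\circ=y^\circ+q^\circ$ by \eqref{split} and $q_t^\circ=\Pi_t(y^\circ_t)$. Put $\Sigma_t^\circ=\Sigma_t(y_t^\circ)$.

\begin{lemma}\label{l:ref}
There is $K_0$, independent of $R$, with $\sup_t|y^\circ_t|\le K_0$. Moreover $|q_t^\circ|\le Cb_t$ and $\sup_t|q_t^\circ|=o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:ref}]
For any $y\in\Rd$ put $x=Hy\cdot S_t$. Then
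\[
Hy\cdot\Pi_t(y)=\frac{\E[xe^{-x}w_0(S_t)]}{\E[e^{-x}w_0(S_t)]}.
\]
Restricting to $x\le0$ and using \eqref{low}, the denominator is at least $cN_t$. Since $xe^{-x}\le|x|-x^2\mathbf 1_{x<0}$, the numerator is at most $(C|y|b_t-c|y|^2a_t)N_t$, by \eqref{up}, \eqref{low} and Lemma~\ref{l:scales}. These constants do not depend on $y$. Outside a fixed ball we thus have $\frac d{dt}|y^\circ|_H\le C\iota_t$. This bounds $y^\circ$, and \eqref{Sigma} gives $|q_t^\circ|\le Cb_t$.

By Lemma~\ref{l:asym}(c) and the quotient rule, $\partial_t\Pi_t(y)=o(1)$ for $|y|\le K_0$. Hence $\dot q^\circ=-\beta\Sigma^\circ Hq^\circ+o(1)$, and
\[
\tfrac d{dt}|q^\circ|_H\le-ca_t|q^\circ|_H+o(1).
\]
Also $q_0^\circ=o(1)$ by Lemma~\ref{l:asym}(a). Fix $\theta\in(0,1)$. On the initial interval where $a_t\ge\theta$ we get $|q^\circ_t|\le o(1)/\theta$. Afterwards $|q_t^\circ|\le Cb_t\le C\theta+o(1)$. Since $\theta$ is arbitrary, the last claim follows.
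\end{proof}

\subsection{The nonlinear equation}

For a path $m=y+q$ define
\[
\|m\|_t=\sup_{s\le t}\Big(|y_s|+\frac{|q_s|}{b_s}\Big),\qquad
\Q_t^w[m]=\frac{\E[(X^m_t-y_t)w(X^m_t)]}{\E w(X^m_t)} .
\]
Thus $m$ is a consensus path for $w$ exactly when $q_t=\Q^w_t[m]$ for all $t$.

\begin{lemma}\label{l:lin}
There is $C$ such that the following hold for all small $\eta>0$ and all $R\ge R(\eta)$. Suppose that $\|m-m^\circ\|_t$, $\|m'-m^\circ\|_t$, $\|w-w_0\|$ and $\|w'-w_0\|$ are at most $\eta$.
\begin{enumerate}
\item[(a)] For every $\zeta\in\Rd$,
\[
\big|\Q^{w'}_t[m]-\Q^w_t[m]-\Sigma_t^\circ H\zeta\big|\le Cb_t\big(\|w'-w+\zeta\cdot\nabla w_0\|+\sqrt\eta\,|\zeta|\big).
\]
\item[(b)] If $w$ is Lipschitz and $\|\nabla(w-w_0)\|\le\eta$, then
\[
\big|\Q_t^w[m']-\Q_t^w[m]+\Sigma^\circ_tH(y'_t-y_t)\big|\le C\sqrt\eta\,b_t\|m'-m\|_t .
\]
\item[(c)] $\Q_t^{w_0}[m^\circ]=q_t^\circ+o(b_t)$.
\end{enumerate}
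\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:lin}]
By Lemma~\ref{l:ref} and the monotonicity of $e^{\nu s}b_s$,
\begin{equation}\label{qsmall}
|y|,|m|\le K:=K_0+4\ \text{ on }[0,t],\qquad \mem q\le C\min(\eta,b_t)\le C\sqrt{\eta b_t}.
\end{equation}
We omit the time index, and write $X=X^m$, $Z=Z^q$, $V=X-y=S+Z$ and $h_*=h(S)+h(X)$. Lemma~\ref{l:mom} gives $\E h_*\le CN$ and $\E[|Z^v|^2h_*]\le CN\mem v^2$. We use these bounds repeatedly with Cauchy--Schwarz. For $\phi\in\mathcal F_K$,
\begin{gather}
|\phi(V)-\phi(S)|+|\nabla\phi(V)-\nabla\phi(S)|\le C|Z|h_*,\label{T1}\\
|\phi(V)-\phi(S)-\nabla\phi(S)\cdot Z|\le C|Z|^2h_* .\label{T2}
\end{gather}
Indeed, for $|Z|\le1$ these follow from Taylor's formula, and for $|Z|>1$ each term can be bounded separately. The same two cases show that $(1\wedge|V|)h(X)\le C(1\wedge|S|)h(S)+|Z|h(X)$. Consequently, for every $\chi$ with $\|\chi\|<\infty$,
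\begin{equation}\label{basic}
\E|\chi(X)|\le C\|\chi\|N,\qquad \E[|V||\chi(X)|]\le C\|\chi\|\,bN .
\end{equation}
By \eqref{T1} and \eqref{basic}, each of $\E w_0(X)$, $\E w(X)$ and $\E w'(X)$ equals $(1+O(\eta))\E w_0(S+y)$, and so is comparable to $N$. In particular $|\Q^w[m]|\le Cb$. The identity
\begin{equation}\label{ident}
\Q^{w'}[m]-\Q^w[m]=\frac{\E[(V-\Q^w[m])(w'-w)(X)]}{\E w'(X)},
\end{equation}
used with $w'=w_0$, then gives $\Q^w[m]=\Q^{w_0}[m]+O(\eta b)$.

Let $\Sigma^m$ be the covariance of $V$ after reweighting by $w_0(X)$. For $\phi=z_iz_jw_0(z+y)$ we have $|\nabla\phi|\le C(1\wedge|z|)h$. Thus \eqref{T2} and \eqref{qsmall} give
\[
|\E\phi(V)-\E\phi(S)|\le CN\big(\sqrt b\,\mem q+\mem q^2\big)\le C\sqrt\eta\,bN .
\]
The means $\Q^{w_0}[m]$ and $\Pi(y)$ are both $O(b)$, and they differ by $O(\eta)$ by \eqref{T1}. With \eqref{Sigma} we obtain $\Sigma^m=\Sigma(y)+O(\sqrt\eta\,b)=\Sigma^\circ+O(\sqrt\eta\,b)$. Since $\nabla w_0(X)=-HXw_0(X)$, it follows that
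\begin{equation}\label{key}
-\frac{\E[(V-\Q^w[m])\nabla w_0(X)^{\mathsf T}]}{\E w'(X)}=\Sigma^mH+O(\eta b)=\Sigma^\circ H+O(\sqrt\eta\,b).
\end{equation}

(a) In \eqref{ident} write $w'-w=-\zeta\cdot\nabla w_0+\chi$. Apply \eqref{key} to the first part and \eqref{basic} to $\chi$.

(b) Every path on the segment from $m$ to $m'$ satisfies the hypothesis. It therefore suffices to estimate the derivative of $\Q^w$ in the direction $m'-m$ at such a path, for which we keep the notation above. Let $\delta y$ and $v$ be the two components \eqref{split} of the direction. The derivatives of $X$ and $V$ are $\delta y+Z^v$ and $Z^v$. Since $X$ has a density and both $w$ and $zw(z)$ are Lipschitz, we may differentiate under the expectation. The derivative is
\[
\frac{\E[(V-\Q^w)\nabla w(X)^{\mathsf T}]}{\E w(X)}\,\delta y+
\frac{\E\big[w(X)Z^v+(V-\Q^w)\,(\nabla w(X)\cdot Z^v)\big]}{\E w(X)} .
\]
By \eqref{basic} and \eqref{key}, the first term is $-\Sigma^\circ H\delta y+O(\sqrt\eta\,b|\delta y|)$. In the second numerator, replacing $w(X),\nabla w(X)$ by $w_0(X),\nabla w_0(X)$ costs $C\eta N\mem v$. Its $i$th component becomes $\E[\nabla\phi(V)\cdot Z^v]$ with $\phi(z)=(z_i-\Q_i^w)w_0(z+y)$. Replacing $V$ by $S$ costs $C\eta N\mem v$, by \eqref{T1}. What remains is $o(1)N\mem v$, by Lemma~\ref{l:asym}(b). Finally $\mem v\le b_t\|m'-m\|_t$.

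(c) For $m=m^\circ$ the quantity $\mem q$ is both $o(1)$ and $O(b)$. By \eqref{T2} and Lemma~\ref{l:asym}(b), $\E\phi(V)=\E\phi(S)+o(bN)$ for $\phi\in\mathcal F_K$. Apply this to the numerator and denominator of $\Q^{w_0}[m^\circ]$.
\end{proof}

In the resulting estimate the perturbed weight $w'$ only has to be measurable.

\begin{proposition}\label{p:stab}
There are $K,C$ and, for each $\varepsilon>0$, numbers $\delta,R_0>0$ with the following property. Let $R\ge R_0$, let $\|w-w_0\|,\|w'-w_0\|\le\delta$, and let $m,m'$ be consensus paths for $w,w'$.
\begin{enumerate}
\item[(a)] We have $\sup_t|m_t|\le K$, and $m_t$ converges as $t\to\infty$.
\item[(b)] If $w$ is Lipschitz and $\|\nabla(w-w_0)\|\le\delta$, then for every $\zeta\in\Rd$,
\[
\sup_{t\ge0}|m'_t-m_t-\zeta|\le C\|w'-w+\zeta\cdot\nabla w_0\|+\varepsilon|\zeta| .
\]
In particular, $\sup_t|m'_t-m_t|\le C\|w'-w\|$.
\end{enumerate}
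\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:stab}]
Suppose that $\dot x=\beta(-\Sigma^\circ Hx+g)$, with $|g_s|\le\varrho b_s$ on $[0,t]$. By \eqref{Sigma}, $\frac d{ds}|x|_H\le-ca|x|_H+C\varrho(a+\iota)$. Since $\int\iota\le2$,
\begin{equation}\label{ode}
|x_t|\le C|x_0|\exp\Big(-c\int_0^ta_s\,ds\Big)+C\varrho .
\end{equation}
Using also $|\Sigma^\circ|\le Cb$, we obtain a constant $C_1$ such that, for any path $\tilde m=\tilde y+\tilde q$,
\begin{equation}\label{inv}
|\tilde q+\Sigma^\circ H\tilde y|\le\varrho b\ \text{ on }[0,t]\quad\Longrightarrow\quad\|\tilde m\|_t\le C_1\varrho .
\end{equation}
Fix $\eta$ so small that $C_1C\sqrt\eta\le\frac12$, with $C$ from Lemma~\ref{l:lin}.

(a) Since $X_0^m=S_0$, we have $\|m-m^\circ\|_0\le C\delta$. Write
\[
q-q^\circ=\big(\Q^w[m]-\Q^{w_0}[m]\big)+\big(\Q^{w_0}[m]-\Q^{w_0}[m^\circ]\big)+\big(\Q^{w_0}[m^\circ]-q^\circ\big).
\]
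As long as $\|m-m^\circ\|_t\le\eta$, the three parts of Lemma~\ref{l:lin} and \eqref{inv} give
\[
\|m-m^\circ\|_t\le C\delta+\tfrac12\|m-m^\circ\|_t+o(1).
\]
For small $\delta$ and large $R$ this forces $\|m-m^\circ\|_t\le\eta/2$. By continuity the bound holds for all $t$, and \eqref{qsmall} bounds $m$. Moreover $|q|\le Cb$, and $b$ is integrable and tends to zero. So $m_t$ converges.

(b) By (a), Lemma~\ref{l:lin} applies to $m$ and $m'$ at all times. Write
\[
q'-q=\big(\Q^{w'}[m']-\Q^w[m']\big)+\big(\Q^w[m']-\Q^w[m]\big),
\]
and put $\vartheta=\|w'-w+\zeta\cdot\nabla w_0\|$. Lemma~\ref{l:lin}, first used with the vector $0$, and \eqref{inv} give $\|m'-m\|_t\le C\|w'-w\|\le C(\vartheta+|\zeta|)$. Now use the lemma with the vector $\zeta$. For $x=y'-y-\zeta$ we get
\[
q'-q=-\Sigma^\circ Hx+g,\qquad |g|\le\varrho b,\qquad\varrho=C(\vartheta+\sqrt\eta\,|\zeta|).
\]
Here $x_0=-\zeta$ and $m'-m-\zeta=(I-\Sigma^\circ H)x+g$. By \eqref{ode},
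\[
|m'_t-m_t-\zeta|\le C|\zeta|\,|I-\Sigma_t^\circ H|\exp\Big(-c\int_0^ta_s\,ds\Big)+C\varrho .
\]
For $t\ge T_1$ and $t_*\ge2T_1$, the first term is at most $C|\zeta|e^{-cT_1/2}$. For $t\le T_1$ it is $o(1)|\zeta|$, because Lemma~\ref{l:asym}(a) gives $\Sigma_t^\circ=H^{-1}+o(1)$. Choose $\eta$ small and $T_1$ large in terms of $\varepsilon$, and then choose $\delta$ and $R_0$.
\end{proof}

\section{The limit of large samples}\label{sec:limit}

We return to the original variables, in which $m_t$ and $\hat m_t$ are the consensus points for $f$ and $\hat f_M$. For $0<T\le\infty$ define
\[
\mathcal E_{M,\alpha}(T)=\sup_{0\le t<T}\big(|m_t-\hat m_t|+W_2(\mu_t,\hat\mu_t)\big).
\]
By \eqref{W2} it suffices to bound the first summand. In the lemma and the proofs below we normalize $\xs=0$ and $F(0,\by)=0$. Subtracting a function of $\by$ from $F$ does not change \eqref{cbo}.

Put $\Delta_M=\hat f_M-f$ and $\psi(x)=\min(|x|,|x|^2)$, and note that $\psi(rz)\ge r^2\psi(z)$ for $0<r\le1$. Assumptions~\ref{a:F} and~\ref{a:f} give $f\ge c\psi$ and $|\nabla f(x)|\le C|x|(1+|x|)^\ell$ almost everywhere. With $R=\sqrt\alpha$, the paths $Rm$ and $R\hat m$ are consensus paths for
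\[
w(z)=e^{-\alpha f(z/R)},\qquad\hat w(z)=e^{-\alpha\hat f_M(z/R)} .
\]
We have $w+|\nabla w|\le C(1+|z|)^{\ell+1}e^{-c\psi(z)}$, and Assumption~\ref{a:f} gives $w\to w_0$ in $W^{1,\infty}$ on bounded sets. Therefore
\begin{equation}\label{wconv}
\|w-w_0\|+\|\nabla(w-w_0)\|\to0\qquad\text{as }\alpha\to\infty .
\end{equation}
In particular $\sup_t|m_t|\le K\alpha^{-1/2}$ for large $\alpha$.

For $r,\varepsilon\in(0,1]$ let $\mathcal A(r,\varepsilon)$ be the event that
\[
\frac1M\sum_{j=1}^Mc_F(\bY^{(j)})\ge\frac12\EE c_F(\bY)\quad\text{and}\quad
|\Delta_M(rz)|\le\varepsilon r(1+|z|)^2(1+r|z|)^{\ell-1}\ \text{ for all }z .
\]

\begin{lemma}\label{l:sample}
We have $\PP(\mathcal A(r,\varepsilon)^c)\le Ce^{-cM\varepsilon^2}$. There are $c_0,\alpha_0>0$ such that, if $\varepsilon\le c_0r$, then on $\mathcal A(r,\varepsilon)$
\begin{equation}\label{shape}
\hat f_M\ge c\psi-r^2\ \text{ on }\Rd,\qquad \hat f_M\le C_2r^2\ \text{ on }\BB_r .
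\end{equation}
If in addition $r=\alpha^{-1/2}$ with $\alpha\ge\alpha_0$, then $\mathcal E_{M,\alpha}(\infty)\le C\varepsilon$ on this event.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:sample}]
We use Dudley's inequality \cite[Theorem 8.1.6]{Ver} in the following form. If a continuous process on $\BB_\varrho\subset\Rd$ vanishes at $0$ and its increments have sub-Gaussian norm at most $L|x-x'|$, then the supremum of its modulus exceeds $\theta L\varrho$ with probability at most $Ce^{-c\theta^2}$. By Hoeffding's inequality this applies to $\Delta_M$ with $L=C(1+\varrho)^{\ell-1}/\sqrt M$. Take $\varrho=2^jr$ and $\theta=c2^j\varepsilon\sqrt M$, and sum over $j\ge0$; we may assume $M\varepsilon^2\ge1$. The condition on $c_F$ fails with probability at most $e^{-cM}$, again by Hoeffding's inequality. This proves the probability bound.

Outside a fixed large ball, the lower bound in \eqref{shape} follows from the condition on $c_F$ and Assumption~\ref{a:F}. Inside that ball $|\Delta_M(x)|\le Cc_0(r^2+|x|^2)$, which gives both bounds for small $c_0$.

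If $r=1/R$, then \eqref{shape} gives $\hat w\le e^{1-c\psi}$. Hence
\begin{equation}\label{wdiff}
|\hat w(z)-w(z)|\le\alpha|\Delta_M(z/R)|\max(w(z),\hat w(z))\le C\varepsilon R(1+|z|)^{\ell+1}e^{-c\psi(z)} .
\end{equation}
Thus $\|\hat w-w\|\le C\varepsilon R\le Cc_0$. For small $c_0$ and large $\alpha_0$, \eqref{wconv} and Proposition~\ref{p:stab}(b) give $R\sup_t|\hat m_t-m_t|\le C\varepsilon R$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:F}--\ref{a:mu} hold. There are $\alpha_0,c,C>0$ such that the following hold for all $M\ge1$ and $u>0$.
\begin{enumerate}
\item[(i)] If $\alpha\ge\alpha_0$ and $\alpha u^2\le cM$, then
\[
\PP\big(\mathcal E_{M,\alpha}(\infty)>u/\sqrt M\big)\le Ce^{-cu^2}.
\]
\item[(ii)] For each $T<\infty$ there is $c_T>0$, independent of $M$, $u$ and $\alpha$, such that if $\alpha\ge\alpha_0$ and $u^2\le c_TM$, then
\[
\PP\big(\mathcal E_{M,\alpha}(T)>u/\sqrt M\big)\le Ce^{-c_Tu^2}.
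\]
\item[(iii)] Suppose also that $F(\cdot,\by)$ is $C^2$ on a fixed ball around $\xs$, with Hessian bounded uniformly in $\by$. If $u^2\le cM$, then
\[
\PP\Big(\sup_{\alpha\ge\alpha_0}\mathcal E_{M,\alpha}(\infty)>u/\sqrt M\Big)\le Ce^{-cu^2}.
\]
In particular, $\sup_{\alpha\ge\alpha_0}\mathcal E_{M,\alpha}(\infty)=O(\sqrt{\log M/M})$ with probability one.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In each case we bound the error by a constant times $\varepsilon$, for small $\varepsilon$, outside an event of probability $Ce^{-cM\varepsilon^2}$. The statement then follows by taking $\varepsilon$ to be a small multiple of $u/\sqrt M$. For (i), this bound is Lemma~\ref{l:sample}.

(ii) Lemma~\ref{l:sample} settles the case $\varepsilon\le c_0\alpha^{-1/2}$. Otherwise put $r=\varepsilon/c_0$, so that $\alpha r^2>1$, and work on $\mathcal A(r,\varepsilon)$. Since $|m_t|\le Kr$, it suffices to prove $|\hat m_t|\le C_Tr$ for $t\le T$. As in \cite{FKR}, we combine a lower bound on the mass near the minimizer with a Laplace estimate.

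The measure $\hat\mu_t$ is the law of $G_tU+\Upsilon_t$, where $\Upsilon_t$ is a function of $W$. By \eqref{W2}, $\E|\Upsilon_t|^2\le C\sup_{s\le t}|\hat m_s|^2$. The density of $\hat\mu_t$ is
\[
x\mapsto\E\big[\Phi_t^{-d}\,p\big(G_t^{-1}(x-\Upsilon_t)\big)\big],
\]
which is at most $C_T$. With probability at least $\frac12$ we have both $C_T^{-1}\le\Phi_t\le C_T$ and $|\Upsilon_t|\le C\sup_{s\le t}|\hat m_s|$. So there is $r_T>0$ such that the density is at least $c_T$ on $\BB_{r_T}$ whenever $\sup_{s\le t}|\hat m_s|\le r_T$, and also at $t=0$.

By \eqref{shape} and $\alpha r^2>1$, there is a fixed $L$ with $\alpha(\hat f_M(x)-C_2r^2)\ge c\psi(x/r)$ for $|x|\ge Lr$. If $r\le r_T$ and the lower bound on the density holds at time $t$, then $\int e^{-\alpha(\hat f_M-C_2r^2)}d\hat\mu_t\ge c_Tr^d$, and therefore
\[
|\hat m_t|\le Lr+C_Tr^{-d}\int|x|e^{-c\psi(x/r)}dx\le C_T'r .
\]
For $\varepsilon$ so small that $C'_Tr<r_T$, continuity of $\hat m$ extends this bound to all of $[0,T]$.

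(iii) Now $f$ is $C^2$ near $0$ and $H=\nabla^2f(0)$. Choose a ball $\BB_{r_1}$ on which the extra hypothesis holds and $\nabla^2f\ge\frac34H$. Let $\theta>0$ be a small constant, fixed below. Outside an event of probability $Ce^{-cM\varepsilon^2}$, the condition on $c_F$ holds and
\begin{equation}\label{smooth}
|\Delta_M(x)|\le\varepsilon|x|(1+|x|)^\ell\ \text{ for all }x,\qquad\sup_{\BB_{r_1}}|\nabla^2\Delta_M|\le\theta .
\end{equation}
For the first bound, apply the inequalities of Hoeffding and Dudley to $\nabla\Delta_M$ on $\BB_{r_1}$, and use $\mathcal A(1,c\varepsilon)$ outside this ball. For the second, the expected supremum tends to zero by the law of large numbers in $C(\BB_{r_1})$, so the bounded differences inequality gives a failure probability of at most $Ce^{-cM}$.

On this single event $\mathcal A(r,\varepsilon)$ holds for every $r\le1$. Lemma~\ref{l:sample} therefore covers all $\alpha\in[\alpha_0,c_0^2/\varepsilon^2]$ at once. Let $\alpha\ge\alpha_0$ exceed $c_0^2/\varepsilon^2$, and put $r=\varepsilon/c_0$. A global minimizer $\hat x$ of $\hat f_M$ has $\hat f_M(\hat x)\le0$, so $|\hat x|\le Cr$ by \eqref{shape}. For small $\theta$ and $\varepsilon$,
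\[
\hat f_M(\hat x+x)-\hat f_M(\hat x)\ge c\psi(x)\qquad\text{for all }x,
\]
with $c$ independent of $\theta$. This follows from strong convexity if $\hat x+x\in\BB_{r_1}$, and from \eqref{shape} otherwise. Consider the recentred weight $\tilde w(z)=\exp(-\alpha[\hat f_M(\hat x+z/R)-\hat f_M(\hat x)])$. Use the last bound for $|z|>L$ and Taylor's formula for $|z|\le L$. Provided that $Cr+L/R\le r_1$, this gives
\[
\|\tilde w-w_0\|\le C/L+C_L\sup_{|x|\le Cr+L/R}|\nabla^2\hat f_M(x)-H| .
\]
Choose $L$ large, then $\theta$ and the upper bound on $\varepsilon$ small, and $\alpha_0$ large. The right side is then below the number $\delta$ of Proposition~\ref{p:stab}. That proposition holds uniformly for the densities $p(\hat x+\cdot)$ with $\hat x$ near $0$. Its part (a) gives $\sup_t|\hat m_t-\hat x|\le K/R$. Hence
\[
\sup_t|\hat m_t-m_t|\le2K/R+|\hat x|\le C\varepsilon .
\]
The almost sure statement follows from the Borel--Cantelli lemma.
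\end{proof}

The next theorem shows that, to first order, the whole trajectory is shifted by one random vector. This vector is the classical first-order error of the SAA minimizer, see \cite[Theorem 5.23]{vdV}.

\begin{theorem}\label{th:clt}
Let Assumptions~\ref{a:F}--\ref{a:mu} hold, and let $F(\cdot,\bY)$ be almost surely differentiable at $\xs$. If $\alpha=\alpha_M\to\infty$ and $\alpha_M/M\to0$, then
\[
\sup_{t\ge0}\Big|\sqrt M(\hat m_t-m_t)+\frac{H^{-1}}{\sqrt M}\sum_{j=1}^M\nabla_xF(\xs,\bY^{(j)})\Big|\to0\quad\text{in probability.}
\]
Consequently, for every sequence of times $t_M$, the vector $\sqrt M(\hat m_{t_M}-m_{t_M})$ converges in law to $\mathcal N(0,H^{-1}\Xi H^{-1})$, where $\Xi=\operatorname{Cov}\nabla_xF(\xs,\bY)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Let $g_M=\frac1M\sum_j\nabla_xF(0,\bY^{(j)})$. Its summands are bounded, and by dominated convergence their mean is $\nabla f(0)=0$. Put $\delta_M=\sqrt{\alpha/M}$ and $\zeta=-RH^{-1}g_M$, so that $|\zeta|=O_\PP(\delta_M)$. We have
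\[
\alpha\Delta_M(z/R)=-\zeta\cdot Hz+\delta_M\mathcal R_M(z),\qquad\mathcal R_M(z)=\sqrt M\big(R\Delta_M(z/R)-g_M\cdot z\big).
\]
For fixed $z$, the variable $\mathcal R_M(z)$ is centred, with variance at most
\[
\EE\big|RF(z/R,\bY)-\nabla_xF(0,\bY)\cdot z\big|^2\to0 .
\]
On each ball the increments of $\mathcal R_M$ have sub-Gaussian norm at most $C|z-z'|$, uniformly in $M$. By Kolmogorov's tightness criterion, $\mathcal R_M\to0$ in probability, uniformly on balls.

Expand $\hat w=we^{-\alpha\Delta_M(\cdot/R)}$ and use \eqref{wconv}. This gives $\hat w-w+\zeta\cdot\nabla w_0=o_\PP(\delta_M)$, uniformly on balls. The tails are controlled by \eqref{wdiff}, with $\varepsilon$ a large multiple of $M^{-1/2}$. Hence
\[
\|\hat w-w+\zeta\cdot\nabla w_0\|=o_\PP(\delta_M).
\]
Since $\varepsilon$ in Proposition~\ref{p:stab}(b) is arbitrary, $\sup_t|R(\hat m_t-m_t)-\zeta|=o_\PP(\delta_M)$. Dividing by $\delta_M$ gives the first claim. The second follows from the central limit theorem for $g_M$.
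\end{proof}

\begin{remark}\label{rem:sharp}
By Theorem~\ref{th:clt}, the rate $M^{-1/2}$ cannot be improved for any problem with $\Xi\ne0$. Non-degeneracy cannot be omitted either. Take $F(x,\by)=x^4+\by x$, with $\bY=\pm1$ equally likely and $\mu_0$ uniform on $[-1,1]$. As $\alpha\to\infty$, $|\hat m_0-m_0|$ tends to $|\frac1{4M}\sum_j\bY^{(j)}|^{1/3}$, which is of order $M^{-1/6}$.
\end{remark}

\begin{remark}
The multimodal test problem of \cite[Section 4.1]{BH} is
\[
F(x,\by)=e^{-0.2}\big(|x|+3\cos2x+3\sin2x\big)+\by\big(\arctan|x|-\tfrac\pi2\big),
\]
with $\bY$ uniform on $[0.1,1.9]$ and $\mu_0$ uniform on $[-3,3]$. It satisfies Assumption~\ref{a:F} with $\ell=1$ and is smooth near its minimizer $\xs\approx-1.12$, where $f''>0$. Theorem~\ref{th:main}(iii) thus proves, for all sufficiently large $\alpha$, the time-independent rate observed there.
\end{remark}

\section{Summary and open questions}\label{sec:end}

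Near a non-degenerate minimizer, the trajectory of the mean-field consensus point is stable under perturbations of the rescaled weight, with a constant independent of time and of $\alpha$. For the SAA this turns the qualitative limit of \cite{BH} into a finite-sample bound of optimal order, without a smallness condition on $\sigma$ beyond $2\lambda>d\sigma^2$.

The constants and the threshold $\alpha_0$ are not explicit and may depend on $d$. For integrands that are not smooth near $\xs$, we have not treated unbounded time intervals when $\alpha\gg M$. Bounded objectives, degenerate minimizers and initial laws without a density, which \cite{BH} allows, are outside our assumptions. Anisotropic noise and finitely many agents are also left open.

\end{document}
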